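# Minimax SINR Loss of Adaptive Filters in Low Rank Gaussian Context: The Exact Large Dimensional Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive filter of size $m$ is trained on $K$ independent complex Gaussian vectors. The disturbance is a white noise plus an unknown, otherwise arbitrary, Low Rank (LR) noise of rank at most $r$. The unit steering vector is known and lies at squared distance at least $\delta$ from the LR subspace. We determine the best mean Signal to Interference plus Noise Ratio (SINR) loss that any filter can guarantee when $m/K\to c\in(0,\infty)$ and $r/K\to\gamma<\min(1,c)$, with $r\ge1$ and $\delta\in[0,1)$ fixed. For $\delta=0$ it equals

$$\Big(1-\frac rK\Big)\Big(1-\frac{m-r}{(\sqrt{m-r}+\sqrt{K-r})^2}\Big)+o(1).$$

For other $\delta$ it is given by an explicit one-dimensional maximization. No bound and no separation condition are imposed on the LR eigenvalues. We give an explicit filter that attains the limit, and a second one that does so without knowing $r$ or $\delta$. In this regime, no filter guarantees a 3 dB loss with the customary $K=2r$ secondary data. The required number is of order $r+(1-\delta)^2m$, and it is asymptotically $(3-2\sqrt2)m$ for rank one and $\delta=0$.

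## I. Introduction

In array processing, the filter that rejects the disturbance has to be learned from a limited number $K$ of secondary data. Two rules are used to choose this number. For data of size $m$, inversion of the sample covariance matrix gives a mean SINR loss close to $1-m/K$, so that $K=2m$ yields 3 dB [1]. When the disturbance is a strong noise of rank $r$ plus a white noise, the LR filter gives about $1-r/K$, so that $K=2r$ yields 3 dB [2]–[4]. The first rule holds for every covariance matrix. The second rests on approximations that require a strong LR noise and a steering vector far from its subspace.

Combernoux, Pascal, Ginolhac and Lesturgie [5] asked how the loss depends on $K$ and on the distance between the steering vector and the LR subspace. They studied the LR filter with Random Matrix Theory (RMT), for a fixed rank and separated eigenvalues, and observed a performance break when the target approaches a jammer. This leaves open whether the break is a defect of that filter or a limit on all filters, and what should replace the rule $K=2r$.

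This paper answers both questions for complex Gaussian data, an unstructured LR covariance, and $m$ proportional to $K$. The rank may be fixed or proportional to $K$, provided that $r/\min(m,K)$ has a limit below 1. If the squared distance is at least a fixed $\delta<1$, the best guaranteed mean SINR loss is

$$\Big(1-\frac rK\Big)\Big(1-\Lambda\Big(\frac{m-r}{K-r},\delta\Big)\Big)+o(1),\tag{1}$$

with an explicit function $\Lambda>0$. The first factor is the classical cost of strong interference. The second is the cost of a single interferer close to the target, whose component orthogonal to the steering vector is difficult to learn. The converse covers all measurable filters, and the direct part is uniform over all LR spectra.

Several earlier works are related to this question. Filters with optimized eigenvalue corrections were derived for the fixed rank spiked model in [6], [7]. Cheng, Chen and Song [8] obtained minimax bounds over all filters, locally and with $m$ fixed. In the equivalent regression problem, the best estimator within the class of spectral filters has been studied for spiked covariances [9] and for general covariances [10], [11]. Exact minimax risks are known for a white design [12].

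The closest converse is due to Dang, Patil and Rinaldo [13], for regression with noisy covariates. It shows that unknown eigenvectors cause an excess risk that does not vanish in the proportional regime. That bound has unspecified constants and assumes a bounded latent covariance, and it is matched in rate when the white noise tends to zero. To our knowledge, the exact value (1) is new even for $r=1$.

The proof of the direct part rests on two results that hold at finite size. The first is an identity for the structured Quadratic Form (QF) $w^HRw$ in the denominator of the SINR. It is related to the Stein–Haff identity [14] and to second order Stein formulas [15]. The second is a monotonicity property of sample eigenvectors, which reduces every LR spectrum to a model with one spike. We deduce it from the known link between complex Wishart matrices and last passage percolation [16]–[18]. The converse uses a least favorable prior, in the manner of Pinsker [19].

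Section II defines the model, the filters and the minimax SINR loss. Section III collects the known results that are needed. Section IV states the new results, and Section V evaluates them numerically. The proofs are in the Appendix.

*Notations:* $(\cdot)^H$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. A standard vector has law $\mathcal{CN}(0,I)$. Eigenvalues are listed in decreasing order, and $x_+$ and $x_-$ are reserved for the edges of the Marchenko–Pastur law. The symbol $o_P(1)$ denotes a term that tends to zero in probability.

## II. Problem statement

### A. Data model

The steering vector $a\in\mathbb C^m$ is known and has unit norm. The secondary data are the columns of $X\in\mathbb C^{m\times K}$. They are independent with law $\mathcal{CN}(0,R)$, where $R=\sigma^2I+C$, $\sigma^2>0$ and $C\succeq0$.

Let $\Pi_c^\perp$ be the projector onto the kernel of $C$. The squared distance from $a$ to the LR subspace is $a^H\Pi_c^\perp a$. We consider the class

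$$\mathcal R(r,\delta)=\{\sigma^2I+C:\ \operatorname{rank}C\le r,\ \ a^H\Pi_c^\perp a\ge\delta\}.\tag{2}$$

The choice $\delta=0$ puts no restriction on the position of the target.

### B. Adaptive filters

An adaptive filter is any measurable function $w(X)\in\mathbb C^m$. Two examples are $\hat R^{-1}a$, where $\hat R=XX^H/K$, and the LR filter $\hat\Pi_c^\perp a$, where $\hat\Pi_c^\perp$ removes the $r$ principal eigenvectors of $\hat R$.

Our filters have the form of a generalized sidelobe canceller [20]. Choose an orthonormal basis whose first vector is $a$. Put $n=m-1$ and $N=\min(n,K)$, and write

$$X^H=[\,y\ \ Z^H\,],\qquad \Gamma=Z^HZ=\sum_{j=1}^K\lambda_jv_jv_j^H,\tag{3}$$

with $y\in\mathbb C^K$ and $Z\in\mathbb C^{n\times K}$. Almost surely, $\lambda_1>\dots>\lambda_N>0$ and the other eigenvalues vanish.

Call a deterministic vector $k\in\mathbb R^K$ *admissible* if $k_j$ is constant for $j>N$. For such a vector, set

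$$A=\sum_{j=1}^Kk_jv_jv_j^H,\qquad D_{jl}=\frac{k_l-k_j}{\lambda_j-\lambda_l},\qquad f_j=\sum_{l=1}^KD_{jl},\tag{4}$$

where $D_{jl}=0$ if $\lambda_j=\lambda_l$. The associated filter is

$$w_k=\begin{bmatrix}\sum_jk_j\\[2pt]-\sum_{j\le N}f_j\,Zv_jv_j^Hy\end{bmatrix}.\tag{5}$$

It requires one singular value decomposition. It is invariant under a rescaling of the data, so it does not use $\sigma^2$.

### C. SINR loss

The SINR loss of a filter is

$$\rho(w,R)=\frac{|w^Ha|^2}{(w^HRw)(a^HR^{-1}a)}\in[0,1],\tag{6}$$

with $\rho(0,R)=0$. As usual, larger values are better, and $1/2$ corresponds to 3 dB. The minimax SINR loss is

$$V_{m,K}(r,\delta)=\sup_w\ \inf_{R\in\mathcal R(r,\delta)}\mathbb E\,\rho(w(X),R),\tag{7}$$

where the supremum runs over all adaptive filters.

## III. Random matrix theory tools

### A. Preliminaries

All limits in the dimensions are taken under the following assumptions.

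- **(As1)** $K\to\infty$ and $m/K\to c\in(0,\infty)$.
- **(As2)** $r\ge1$ and $r/K\to\gamma\in[0,\min(1,c))$.
- **(As3)** $\delta\in[0,1)$ is fixed.

Put $\kappa=(c-\gamma)/(1-\gamma)$ and $x_\pm=(1\pm\sqrt\kappa)^2$. Let $\mu$ be the Marchenko–Pastur law with density $\sqrt{(x_+-x)(x-x_-)}/(2\pi x)$ on $[x_-,x_+]$ and mass $\max(1-\kappa,0)$ at zero. Define

$$\tau(s)=(1+s)\Big(1+\frac\kappa s\Big),\qquad\text{so that}\qquad \tau(q)-\tau(s)=\frac{(s-q)(\kappa-qs)}{qs}.\tag{8}$$

One has $\tau(s)=\tau(\kappa/s)$, and $\tau$ decreases from $+\infty$ to $x_+$ on $(0,\sqrt\kappa]$.

The Stieltjes transform $G(z)=\int(x-z)^{-1}d\mu$ solves $z=-1/G+\kappa/(1+G)$ [21]. Hence, for $0<s\le\sqrt\kappa$,

$$G(\tau(s))=-\frac s{s+\kappa},\qquad\int\frac{x}{\tau(s)-x}\,d\mu(x)=s.\tag{9}$$

The first formula extends to complex $s$, and the circle $|s|=\sqrt\kappa$ gives the boundary values of $G$ on $(x_-,x_+)$.

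### B. Model with one spike and convergence of simple quadratic forms

Put $K'=K-r+1$ and $n'=m-r$, so that $n'/K'\to\kappa$. Let

$$\Gamma'(\omega)=(1+\omega)\xi\xi^H+\Gamma_0'=\sum_{j=1}^{K'}\lambda_j'v_j'v_j'^H.$$

Here $\xi$ is standard in $\mathbb C^{K'}$, and $\Gamma'_0$ is the sum of the outer products of $n'-1$ further independent standard vectors.

The empirical eigenvalue law of $\Gamma_0'/K'$ converges to $\mu$, and its norm converges to $x_+$ [21]. For fixed $\omega>0$, the eigenvalue $\lambda_1'/K'$ converges to $\tau(\omega)$ if $\omega>\sqrt\kappa$ and to $x_+$ otherwise [17], [22].

Suppose that $\omega_K\to\omega\in(0,\infty)$. By the Sherman–Morrison formula, the measure $\frac1{K'}\sum_j|v_j'^H\xi|^2\,\mathrm{Dirac}(\lambda_j'/K')$ associated with $\Gamma'(\omega_K)$ converges weakly in probability. Its limit $\nu_\omega$ satisfies

$$\int\frac{d\nu_\omega(x)}{x-z}=\frac{G(z)}{1+(1+\omega)G(z)}.\tag{10}$$

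On $(x_-,x_+)$, Eq. (9) gives $|1+(1+\omega)G|^2=\omega(\tau(\omega)-x)/x$. Stieltjes inversion then yields

$$d\nu_\omega(x)=\frac{x}{\omega(\tau(\omega)-x)}\,d\mu(x)\quad\text{on }[0,x_+].\tag{11}$$

This part has mass $\min(1,\kappa/\omega^2)$. The remaining mass is the pole of (10) at $\tau(\omega)$.

### C. Eigenvalues and last passage percolation

Let $t_1,\dots,t_n>0$, and let $E_{il}$, for $i\le n$ and $l\le K$, be independent exponential variables of mean one. For $j\le N$, consider families of $j$ disjoint up-right lattice paths, the $p$-th going from $(1,p)$ to $(n,K-j+p)$. If $\xi_1,\dots,\xi_n$ are independent standard vectors of $\mathbb C^K$, the eigenvalues of $\sum_it_i\xi_i\xi_i^H$ satisfy

$$\lambda_1+\dots+\lambda_j\ \overset{\text{law}}{=}\ \max_{\text{families}}\ \sum_{(i,l)\text{ visited}}t_iE_{il}.\tag{12}$$

Indeed, Theorem 3.1 and Lemma 4.1 of [18] identify the law of the spectrum with that of the Robinson–Schensted–Knuth shape of $(t_iE_{il})$. Greene's theorem [23] expresses the partial sums of this shape as in (12).

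## IV. New convergence results

### A. Convergence of the minimax SINR loss

For $\omega>0$, put $H(\omega)=\omega+\kappa(1-\delta)+\kappa\delta/\omega$ and

$$\ell(\omega)=\frac{\omega}{1+\omega}\cdot\frac{2\kappa(1-\delta)}{H(\omega)+\sqrt{H(\omega)^2-4\kappa\delta^2}},\qquad\Lambda(\kappa,\delta)=\max_{\omega>0}\ell(\omega).\tag{13}$$

Since $0<\ell(\omega)\le\min(2\omega,2\kappa/\omega)$, the maximum is attained and $\Lambda$ is continuous.

**Theorem 1.** *Under (As1)–(As3),*

$$V_{m,K}(r,\delta)\longrightarrow\rho^\star=(1-\gamma)\big(1-\Lambda(\kappa,\delta)\big).\tag{14}$$

*In particular, $\Lambda(\kappa,0)=\kappa/(1+\sqrt\kappa)^2$.*

*Proof:* See Appendix, Subsections F to H. ∎

Both classical rules are limits of (14). When $\delta\to1$, $\rho^\star$ tends to $1-\gamma$. When $\gamma\to c<1$, it tends to $1-c$.

The proof also identifies a least favorable scene. It has $r-1$ very strong interferers almost orthogonal to $a$. One more interferer is almost as close to $a$ as allowed, and its power orthogonal to $a$ maximizes $\ell$. For $\delta=0$ this power is $\sqrt\kappa$, which is exactly the eigenvalue separation threshold in the model of Section III-B.

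**Corollary 1.** *The limit in (14) satisfies*

$$\frac{1-\gamma}{1+(1-\delta)\sqrt\kappa}\le\rho^\star\le\frac{2(1-\gamma)}{1+(1-\delta)\sqrt\kappa}.\tag{15}$$

*For $\rho^\star\ge1/2$, it is necessary that $\gamma<1/2$ and $(1-\delta)^2c\le9$. It is sufficient that $\gamma\le1/4$ and $(1-\delta)^2c\le1/6$. If $\gamma=\delta=0$, the exact condition is $1/c\ge3-2\sqrt2$.*

*Proof:* See Appendix, Subsection E. ∎

### B. Filters attaining the limit

We first give a guarantee at finite size for the filters (5). Define

$$b(\omega)=\frac{(1-\delta)\omega}{\delta+\omega},\qquad Q(\omega)=\mathbb E\sum_{j=1}^{K'}k_{j+r-1}^2\,|v_j'^H\xi|^2,\tag{16}$$

where the $v_j'$ are the eigenvectors of $\Gamma'(\omega)$.

**Proposition 1.** *Let $1\le r<N$, $0\le\delta<1$ and $M=m+K$. Let $k\ne0$ be admissible and nondecreasing, with $k_1=\dots=k_{r+1}=0$ and $k_{j+1}-k_j\le\varepsilon$ for $j<N$. Then, for every $R\in\mathcal R(r,\delta)$,*

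$$\mathbb E\rho(w_k,R)\ge\frac{(1-e^{-M})^2\big(\sum_jk_j\big)^2}{K\sum_jk_j^2+(K+1)\sup_{\omega>0}\omega b(\omega)Q(\omega)+512\,\varepsilon^2MK^2\log_2(2K)}.\tag{17}$$

*Proof:* See Appendix, Subsections A to D. ∎

We now choose the weights. Let $\omega_*$ maximize $\ell$, and define on $[0,x_+]$ the decreasing function

$$\varphi(x)=\frac{\tau(\omega_*)-x}{\tau(\omega_*)-(1-b(\omega_*))x}.\tag{18}$$

For $\delta=0$, this is simply $1-x/x_+$. For $r<j\le N$, define $x_j\in[x_-,x_+]$ by $\mu((x_j,\infty))=\min(1,\kappa)(j-r)/(N-r)$. Set

$$k_j=\begin{cases}0,&j\le r+1,\\ \min\{\varphi(x_j),\ k_{j-1}+K^{-3/4}\},&r+1<j\le N,\\ 1,&j>N.\end{cases}\tag{19}$$

**Theorem 2.** *Under (As1)–(As3), the filter (5) with the weights (19) satisfies*

$$\inf_{R\in\mathcal R(r,\delta)}\mathbb E\rho(w_k,R)\longrightarrow\rho^\star.$$

*Moreover, for each $c$ there is one sequence of filters, depending on none of $r$, $\delta$ and $\sigma^2$, for which this convergence holds whenever (As1)–(As3) hold.*

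*Proof:* See Appendix, Subsections F to H. ∎

## V. Numerical values

The values below are evaluations of limiting formulas, not Monte Carlo results.

### A. Number of secondary data

For $\delta=0$, the equation $\rho^\star=1/2$ is solved by

$$1-\gamma=\frac{(1+\sqrt\kappa)^2}{2(1+2\sqrt\kappa)},\qquad c=\gamma+(1-\gamma)\kappa.$$

This gives the following training sizes for a guaranteed 3 dB loss.

| $r/m$ | $0$ | $1/37$ | $1/3$ | $28/37$ | $\to1$ |
|---|---|---|---|---|---|
| $K/m$ | $3-2\sqrt2$ | $10/37$ | $1$ | $64/37$ | $2$ |
| $K/r$ | $\infty$ | $10$ | $3$ | $16/7$ | $2$ |

The case $r/m=1/37$ is close to the ratio $3/100$ used in [5]. It requires five times more data than the rule $K=2r$.

### B. Performance of filters

To compare with the LR filter, take $R=I+\omega uu^H$ with $\|u\|=1$, $\omega>\sqrt c$ and $|u^Ha|^2=p$. Put $\chi=(1-c/\omega^2)/(1+c/\omega)$. In bilinear forms of deterministic unit vectors, $\hat\Pi_c^\perp$ is asymptotically equivalent to $I-\chi uu^H$ [24]. Since $a^H\hat\Pi_c^\perp R\hat\Pi_c^\perp a=a^H\hat\Pi_c^\perp a+\omega|u^H\hat\Pi_c^\perp a|^2$, we obtain

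$$\rho(\hat\Pi_c^\perp a,R)\to\frac{(1-p\chi)^2}{\big(1-p\chi+\omega p(1-\chi)^2\big)\big(1-\frac{p\omega}{1+\omega}\big)}.\tag{20}$$

Proposition 1 of [5] omits a term $p\chi(1-\chi)$ in the first factor of the denominator. The omission can be seen from $(\hat\Pi_c^\perp)^2=\hat\Pi_c^\perp$. That proposition is not used in this paper.

Let $\omega\to\infty$ in (20), first with $p=1$ and then with $p=1-c/\omega$. For $r=1$ and $\delta=0$, this shows that the LR filter guarantees at most

$$\min\Big\{\frac c{1+c},\ \frac{4c}{(c+1)(c+2)}\Big\}.$$

| $c$ | $1/4$ | $1$ | $9$ | $100$ |
|---|---|---|---|---|
| Minimax value $\rho^\star$ | 0.889 | 0.750 | 0.438 | 0.174 |
| LR filter (upper bound) | 0.200 | 0.500 | 0.328 | 0.039 |

## VI. Conclusion

We have computed the minimax SINR loss for a complex Gaussian disturbance made of an unstructured LR noise and a white noise, when $m$ and $K$ grow at the same rate, and we have given filters that attain it. Part of the performance break near the LR subspace is unavoidable, and (14) measures that part exactly. The LR filter can lose much more.

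The guarantee of Theorem 2 remains valid for any subclass of (2), such as jammers on a known array manifold. The converse does not apply to such subclasses, where a filter may exploit the additional structure.

## VII. Appendix

Subsection A rewrites the problem as a regression. Subsections B to D bound the structured QF at finite size. Subsection E solves a scalar saddle point problem, and Subsection F deduces the direct part. Subsections G and H prove the converse, first for rank one and then for any rank.

### A. Reduction to a regression

By scale invariance, take $\sigma^2=1$. Coordinates are numbered from $0$ to $n$, with $a$ as the basis vector of index $0$. The filter (5) does not depend on the basis of $a^\perp$. We may therefore assume that the lower right block of $R$ is

$$\Sigma=I+C_\perp=\operatorname{diag}(t_1,\dots,t_n),\qquad t_i=1+\omega_i,\qquad \omega_i=0\ \text{ for } i>r.$$

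Let $c_0\in\mathbb C^n$ be the lower left block of $C$. Put $\beta=\Sigma^{-1}c_0$ and $P_0=R_{00}-\beta^H\Sigma\beta=1/(a^HR^{-1}a)$. For $w=(w_0,w_\perp)$,

$$w^HRw=P_0|w_0|^2+\|\Sigma^{1/2}(w_\perp+w_0\beta)\|^2.\tag{21}$$

There are independent standard vectors $\xi_0,\dots,\xi_n\in\mathbb C^K$ such that

$$Z^H=[\sqrt{t_1}\xi_1,\dots,\sqrt{t_n}\xi_n],\qquad\Gamma=\sum_{i=1}^nt_i\xi_i\xi_i^H,\qquad y=\sqrt{P_0}\,\xi_0+Z^H\beta.\tag{22}$$

**Proposition 2.** *If $R\in\mathcal R(r,\delta)$, then $\beta_i=0$ whenever $\omega_i=0$, and*

$$\|\beta\|^2\le\sum_{i:\,\omega_i>0}\frac{t_i|\beta_i|^2}{\omega_ib(\omega_i)}\le P_0.\tag{23}$$

*Proof:* Since $C\succeq0$, we have $c_0=C_\perp d$ for some $d$ in the range of $C_\perp$, and $C_{00}\ge d^HC_\perp d$. Thus

$$\beta_i=\omega_id_i/t_i,\qquad P_0\ge1+\sum_i\omega_i|d_i|^2/t_i.$$

If $\delta>0$, the vector $\Pi_c^\perp a/(a^H\Pi_c^\perp a)$ has the form $(1,-d')$. It lies in the kernel of $C$ and has squared norm at most $1/\delta$. Hence $C_\perp d'=c_0$, so $\|d\|\le\|d'\|$ and $\delta\|d\|^2\le1-\delta$. The last inequality is trivial if $\delta=0$.

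Using $\delta+\omega_i=\delta t_i+(1-\delta)\omega_i$, the sum in (23) equals

$$\frac{\delta}{1-\delta}\|d\|^2+\sum_i\frac{\omega_i|d_i|^2}{t_i}\le P_0.$$

The first inequality in (23) follows from $b\le1$. ∎

### B. An exact formula for the structured QF

Let $\partial_{ip}$ and $\bar\partial_{ip}$ be the Wirtinger derivatives with respect to the $p$-th entry of $\xi_i$. For a function $h(\xi_0,\dots,\xi_n)\in\mathbb C^K$, put

$$\mathcal D_ih=\sum_p\partial_{ip}h_p,\qquad\|\mathcal Dh\|^2=\sum_{i=0}^n|\mathcal D_ih|^2,\qquad\|\bar\partial h\|^2=\sum_{i,p,p'}|\bar\partial_{ip'}h_p|^2.$$

Call $h$ *equivariant* if $h(U\xi_0,\dots,U\xi_n)=Uh(\xi_0,\dots,\xi_n)$ for every unitary $U$.

**Proposition 3.** *Let $h$ be equivariant. Suppose that $h$ and its weak first derivatives are square integrable for the Gaussian law. Then*

$$\mathbb E\|\mathcal Dh\|^2=K\,\mathbb E\|h\|^2+\mathbb E\sum_{i,p,p'}\bar\partial_{ip'}h_p\ \overline{\bar\partial_{ip}h_{p'}}\ \le\ K\,\mathbb E\|h\|^2+\mathbb E\|\bar\partial h\|^2.\tag{24}$$

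*Proof:* Truncation of the Hermite expansion by total degree preserves equivariance and converges in the Gaussian Sobolev norm. We may therefore assume that $h$ is a polynomial.

Differentiating the equivariance relation along $U=e^{sY}$, with $Y$ skew-Hermitian, gives

$$\sum_{i,p,p'}Y_{pp'}\big(\xi_{ip'}\partial_{ip}-\bar\xi_{ip}\bar\partial_{ip'}\big)h=Yh.$$

Both sides are complex linear in $Y$, so this holds for every matrix $Y$. The Gaussian adjoints of the derivatives are $\partial_{ip}^*=\xi_{ip}-\bar\partial_{ip}$ and $\bar\partial_{ip}^*=\bar\xi_{ip}-\partial_{ip}$. Choosing for $Y$ the matrix unit of index $(p,p')$ and taking the $p$-th entry, we get

$$\sum_i\big(\partial_{ip'}^*\partial_{ip}-\bar\partial_{ip}^*\bar\partial_{ip'}\big)h_p=h_{p'}.$$

Multiply by $\bar h_{p'}$, take expectations, and sum over $p,p'$. This gives the equality. The inequality is Cauchy–Schwarz. ∎

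We apply this to $h=Au$, where $k$ is admissible and $u=\sum_{i=0}^n\alpha_i\xi_i$ has constant coefficients. First order perturbation of the eigenprojectors gives

$$dA=-\sum_{j,l}D_{jl}\,v_jv_j^H(d\Gamma)v_lv_l^H.$$

Let us check the regularity assumption. The matrix $A$ is bounded. It is smooth outside an algebraic set of real codimension at least two, which almost every coordinate line avoids. Its derivatives with respect to $Z$ are bounded by a constant times

$$\sum_{\lambda_j\ne\lambda_l}\frac{\sqrt{\lambda_j}+\sqrt{\lambda_l}}{|\lambda_j-\lambda_l|}.$$

The density of $Z$ is at most a constant times that of a white Gaussian matrix. The eigenvalue density of the latter contains the factor $\prod_{j<l\le N}(\lambda_j-\lambda_l)^2\prod_{j\le N}\lambda_j^{|K-n|}$. The displayed sum is therefore square integrable, even after multiplication by a polynomial.

For $i\ge1$, the formula for $dA$ gives

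$$\mathcal D_ih=\alpha_i\operatorname{tr}A-t_i\sum_jf_j\,\xi_i^Hv_jv_j^Hu,\tag{25}$$

$$\bar\partial_{ip'}h_p=-t_i\sum_{j,l}D_{jl}\,(v_j^H\xi_i)(v_l^Hu)\,(v_j)_p(v_l)_{p'}.\tag{26}$$

For $i=0$, one has $\mathcal D_0h=\alpha_0\operatorname{tr}A$ and $\bar\partial_{0p}h=0$. Comparing (25) with (5) and (21) shows that

$$w_k^HRw_k=\|\mathcal D(Ay)\|^2.\tag{27}$$

Put $W_j=\sum_{i\ge1}t_i^2|v_j^H\xi_i|^2$, which vanishes for $j>N$. Take $u=\xi_0$. By (26), the triple sum in (24) is a linear combination of the products $(v_l^H\xi_0)\overline{(v_j^H\xi_0)}$ with $j\ne l$, and its coefficients depend only on $Z$. Its expectation is thus zero. For every admissible $k$, we obtain the exact identity

$$\mathbb E\|\mathcal D(A\xi_0)\|^2=\Big(\sum_jk_j\Big)^2+\mathbb E\sum_jW_jf_j^2=K\sum_jk_j^2.\tag{28}$$

### C. A bound on the remainder

Identity (28) controls the eigenvalue gaps uniformly in $\Sigma$. This is why no separation condition is needed.

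**Proposition 4.** *Under the assumptions of Proposition 1,*

$$\|\bar\partial(AZ^H\beta)\|^2\le P_0\,\varepsilon^2\lambda_{r+1}\Theta,\tag{29}$$

*where $\Theta\ge0$ and $\mathbb E\Theta\le16K^2\log_2(2K)$.*

*Proof:* The vectors $Zv_l/\sqrt{\lambda_l}$, $l\le N$, are orthonormal. By (26) and (23),

$$\|\bar\partial(AZ^H\beta)\|^2=\sum_{j,l\le N}D_{jl}^2W_j|v_l^HZ^H\beta|^2\le P_0\max_{l\le N}\sum_{j\le N}\lambda_lD_{jl}^2W_j.$$

Suppose that $l\le r$. Then $D_{jl}=0$ unless $j>r+1$. Since $x/(x-\lambda_j)^2$ decreases for $x>\lambda_j$, we have $\lambda_lD_{jl}^2\le\lambda_{r+1}D_{j,r+1}^2$. The maximum can therefore be restricted to $l\ge r+1$, and (29) holds with

$$\Theta=\sum_{j\le N}W_j\max_{l\le N,\ l\ne j}\frac{(j-l)^2}{(\lambda_j-\lambda_l)^2}.$$

Consider the dyadic blocks $I=\{p2^s+1,\dots,(p+1)2^s\}$ contained in $\{1,\dots,N\}$. Let $f^I_j$ be the coefficients (4) for the indicator vector of $I$. By (28), $\mathbb E\sum_jW_j(f_j^I)^2\le K|I|$.

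The integers from $j$ (excluded) to $l$ (included) contain a dyadic block $I$ with $|I|\ge|j-l|/4$. For this block, all the terms of $f_j^I=\sum_{i\in I}(\lambda_j-\lambda_i)^{-1}$ have the same sign. Hence $|f_j^I|\ge|I|/|\lambda_j-\lambda_l|$, and

$$\mathbb E\Theta\le16\sum_I\mathbb E\sum_jW_j(f^I_j)^2\le16K\sum_I|I|\le16K^2\log_2(2K).\qquad∎$$

### D. Determination of the worst LR spectrum

**Proposition 5.** *If $k$ is admissible, nonnegative and nondecreasing, then $\mathbb E\|A\xi_1\|^2$ is nondecreasing in each of $t_2,\dots,t_n$. Under the assumptions of Proposition 1, it follows that $\mathbb E\|A\xi_i\|^2\le Q(\omega_i)$ for $1\le i\le r$.*

*Proof:* Fix $j\le N$. In (12), let the $p$-th path occupy the columns $e_{p,i-1},\dots,e_{p,i}$ of row $i$. The families of paths are then the integer arrays $e$ such that

$$p=e_{p,0}\le\dots\le e_{p,n}=K-j+p,\qquad e_{p,i}<e_{p+1,i-1}.$$

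This set is closed under the entrywise maximum $\vee$ and minimum $\wedge$, so we can use a lattice argument of the kind found in [25].

Let $L_i(e)$ be the sum of the $E_{il}$ visited in row $i$. Written with partial sums along the row, $L_i$ is a sum of functions of single entries of $e$. Hence

$$L_i(e\vee e')+L_i(e\wedge e')=L_i(e)+L_i(e').$$

Since the endpoints are fixed, $L_1$ is nondecreasing in $e$ and $L_n$ is nonincreasing.

Write $S(t_1,t_n)=\max_e\sum_it_iL_i(e)$, and take $t_1'\ge t_1$ and $t_n'\ge t_n$. Let $e$ be optimal at $(t_1,t_n)$ and $e'$ at $(t_1',t_n')$. Using $e\vee e'$ at $(t_1',t_n)$ and $e\wedge e'$ at $(t_1,t_n')$ gives

$$\begin{aligned}&S(t_1',t_n)+S(t_1,t_n')-S(t_1,t_n)-S(t_1',t_n')\\&\quad\ge(t_1'-t_1)\big[L_1(e\vee e')-L_1(e')\big]+(t_n'-t_n)\big[L_n(e\wedge e')-L_n(e')\big]\ge0.\end{aligned}$$

Take expectations and use (12). It follows that

$$s_j:=\frac{\partial}{\partial t_1}\mathbb E(\lambda_1+\dots+\lambda_j)=\mathbb E\sum_{l\le j}|v_l^H\xi_1|^2$$

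is nonincreasing in $t_n$. Differentiation under the expectation is justified by the bound $\|\xi_1\|^2$. By exchangeability, $s_j$ is nonincreasing in every $t_i$ with $i\ge2$. Summation by parts gives

$$\mathbb E\|A\xi_1\|^2=Kk_N^2-\sum_{j<N}(k_{j+1}^2-k_j^2)s_j,$$

which proves the first claim.

For the second claim, we may take $i=1$. Let $t_2=\dots=t_r\to\infty$. The span of the first $r-1$ eigenvectors converges to that of $\xi_2,\dots,\xi_r$, and these eigenvectors have weight zero. The other eigenprojectors converge to those of the compression of $t_1\xi_1\xi_1^H+\sum_{i>r}\xi_i\xi_i^H$ to the orthogonal complement of this span. This compression, together with the projection of $\xi_1$, has the law of $(\Gamma'(\omega_1),\xi)$. By dominated convergence, $\mathbb E\|A\xi_1\|^2$ tends to $Q(\omega_1)$. ∎

*Proof of Proposition 1:* Put $u=Z^H\beta$. Changing the phase of one $\xi_i$ does not change $A$, so the cross terms in $\mathbb E\|Au\|^2$ vanish. Propositions 2 and 5 give

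$$\mathbb E\|Au\|^2=\sum_it_i|\beta_i|^2\,\mathbb E\|A\xi_i\|^2\le P_0\sup_\omega\omega b(\omega)Q(\omega).\tag{30}$$

Let $\Xi=[\xi_1,\dots,\xi_n]$. Since $\Gamma-\Xi\Xi^H$ has rank at most $r$, we have $\lambda_{r+1}\le\|\Xi\|^2$. The bound $\sqrt n+\sqrt K$ on the mean norm of a real standard Gaussian matrix gives $\mathbb E\|\Xi\|\le2\sqrt M$. By Gaussian concentration, the event $\mathcal E=\{\|\Xi\|<3\sqrt M\}$ has probability at least $1-e^{-M}$.

Let $\psi$ be $4-\|\Xi\|/\sqrt M$ clipped to $[0,1]$. This function is unitarily invariant and $M^{-1/2}$-Lipschitz. It equals 1 on $\mathcal E$, and $\psi^2\lambda_{r+1}\le16M$. Set

$$h^{(0)}=\sqrt{P_0}A\xi_0,\qquad h^{(1)}=\psi Au.$$

The vectors $\mathcal Dh^{(0)}$ and $\mathcal Dh^{(1)}$ are orthogonal in mean. Indeed, $\mathcal D_0h^{(1)}=0$. For $i\ge1$, $\mathcal D_ih^{(0)}$ is linear in $\xi_0$, while $\mathcal D_ih^{(1)}$ does not involve $\xi_0$. Thus (27), (28) and (24) give

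$$\mathbb E\big[w_k^HRw_k\,\mathbf 1_{\mathcal E}\big]\le P_0K\sum_jk_j^2+K\,\mathbb E\|Au\|^2+\mathbb E\|\bar\partial h^{(1)}\|^2.$$

By the product rule and Proposition 4,

$$\mathbb E\|\bar\partial h^{(1)}\|^2\le2\,\mathbb E\,\psi^2\|\bar\partial(Au)\|^2+\mathbb E\|Au\|^2\le512P_0\varepsilon^2MK^2\log_2(2K)+\mathbb E\|Au\|^2.$$

Finally, $1/\rho=w_k^HRw_k/\big(P_0(\sum_jk_j)^2\big)$, and Cauchy–Schwarz gives $\mathbb P(\mathcal E)^2\le\mathbb E\rho\cdot\mathbb E[\rho^{-1}\mathbf 1_{\mathcal E}]$. Together with (30), this proves (17). ∎

### E. Solution of the scalar problem

For $0\le x<x_+$, put $U_\omega(x)=b(\omega)x/(\tau(\omega)-x)$. Then $\varphi=1/(1+U_{\omega_*})$.

**Proposition 6.** *One has $\ell(\omega)=\int\frac{U_\omega}{1+U_\omega}d\mu$. Moreover, $J(\omega)=\int\varphi^2U_\omega\,d\mu$ is maximal at $\omega_*$.*

*Proof:* If $\delta=0$, then $b=1$ and both expressions for $\ell(\omega)$ equal $\kappa/\tau(\omega)$. Hence $\omega_*=\sqrt\kappa$ and $\Lambda=\kappa/x_+$. Also $U_\omega\le U_{\omega_*}$ pointwise, which settles this case.

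Let $\delta>0$ and $\theta=(1-\delta)/\delta$, so that $b/(1-b)=\theta\omega/(1+\omega)$. Define $q=q(\omega)\in(0,\sqrt\kappa)$ by $\tau(q)=\tau(\omega)/(1-b(\omega))$. Then $q<\min(\omega,\kappa/\omega)$, and (8) gives

$$(\omega-q)(\kappa-\omega q)=\theta\omega q(\kappa+\omega),\qquad\text{that is,}\qquad q+\frac\kappa q=\frac{H(\omega)}\delta.\tag{31}$$

By (9) and (31),

$$\int\frac{U_\omega}{1+U_\omega}d\mu=\int\frac{bx}{\tau(\omega)-(1-b)x}d\mu=\frac{\theta\omega q}{1+\omega}=\ell(\omega).\tag{32}$$

If $\omega<\sqrt\kappa$, replacing $\omega$ by $\kappa/\omega$ keeps $\tau$ unchanged and increases $b$. It therefore increases both $\ell$ and $J$. At $\omega=\sqrt\kappa$ one has $\tau'=0$ and $b'>0$, so $\ell'>0$ by (32). Thus $\omega_*>\sqrt\kappa$, and differentiation under the integral gives $J'(\omega_*)=\ell'(\omega_*)=0$.

It remains to show that this critical point maximizes $J$ on $[\sqrt\kappa,\infty)$. Put $s=\kappa/\omega\le\sqrt\kappa$, $s_*=\kappa/\omega_*$, $q=q(\omega_*)$ and $\Delta=\tau(q)-\tau(s_*)$. The function $\varphi(x)$ is a positive multiple of $1-\Delta/(\tau(q)-x)$. From (8) and (9), by partial fractions and then differentiation in $q$,

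$$\int\frac{x\,d\mu}{(\tau(s)-x)(\tau(q)-x)}=\frac{qs}{\kappa-qs},$$

$$\int\frac{x\,d\mu}{(\tau(s)-x)(\tau(q)-x)^2}=\frac{\kappa q^2s}{(\kappa-q^2)(\kappa-qs)^2}.$$

Introduce the variable $\zeta=\kappa/(\kappa-qs)>1$ and the constants $d_1=\Delta q/\kappa$ and $d_2=1-q^2/\kappa$. Since $b(\omega)=(1-\delta)\kappa/(\kappa+\delta s)$, the function $J$ is a positive constant times

$$\frac{(\zeta-1)\big(1-2d_1\zeta+d_1^2\zeta^2/d_2\big)}{(q+\delta)\zeta-\delta}.$$

Consequently $J(\omega)-J(\omega_*)$ is a cubic polynomial in $\zeta$ divided by a positive quantity. The cubic has a positive leading coefficient, and its roots sum to $1+2d_2/d_1$. It has a double root at $\zeta_*=\kappa/(\kappa-qs_*)$.

By (8), $d_1=(s_*-q)/(s_*\zeta_*)$. The third root is therefore

$$1+\frac{2d_2}{d_1}-2\zeta_*=1+\frac{2q}{s_*-q}>1+\frac q{\sqrt\kappa-q}.$$

The right side is the largest possible value of $\zeta$. The cubic is thus nonpositive on the whole range. ∎

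*Proof of Corollary 1:* Put $\eta=\sqrt\kappa$. By (9), $\int U_\omega d\mu=b(\omega)\min(\omega,\kappa/\omega)\le(1-\delta)\eta$. Jensen's inequality applied to $1-\ell=\int(1+U_\omega)^{-1}d\mu$ gives the lower bound in (15).

For the upper bound, continuity allows us to assume $\delta>0$. At $\omega=\eta$, Eq. (31) reads $(\eta-q)^2=\theta\eta q(1+\eta)$. Hence $\ell(\eta)=(\eta-q)^2/(1+\eta)^2$. The same equation gives $\theta q(1+\eta)\le\eta-q$, that is, $q\le\delta\eta/(1+(1-\delta)\eta)$. Therefore

$$1-\Lambda\le1-\ell(\eta)\le\frac{2(1+q)}{1+\eta}\le\frac2{1+(1-\delta)\eta}.$$

If $\rho^\star\ge1/2$, then $\gamma<1/2$ because $\Lambda>0$. Also $(1-\delta)^2\kappa\le9$ by (15), and $c=\gamma+(1-\gamma)\kappa$ gives $(1-\delta)^2c\le9$.

The sufficient conditions imply $(1-\delta)\eta\le1/2$, so $\rho^\star\ge(3/4)/(3/2)=1/2$. For $\gamma=\delta=0$, solve $c/(1+\sqrt c)^2\le1/2$. ∎

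### F. Convergence for the proposed filters

The weights (19) satisfy the assumptions of Proposition 1 with $\varepsilon=K^{-3/4}$. The last term in the denominator of (17) is then $o(K^2)$.

Each index $r+1<j\le N$ with $k_j\ne\varphi(x_j)$ contributes an increment $K^{-3/4}$. There are thus at most $K^{3/4}$ such indices, and

$$\frac1K\sum_jk_j^p\longrightarrow(1-\gamma)\int\varphi^p\,d\mu,\qquad p=1,2.\tag{33}$$

We next show that

$$\limsup\ \frac1{K'}\sup_{\omega>0}\omega b(\omega)Q(\omega)\le J(\omega_*).\tag{34}$$

It is enough to consider sequences $\omega_K$ that have a limit $\omega\in[0,\infty]$.

*Case $\omega=0$.* The bound $Q\le K'$ shows that the limit is zero.

*Case $\omega=\infty$.* Let $\Pi=I-v_1'v_1'^H$. Then

$$(1+\omega_K)\|\xi\|^2\,\Pi\xi=\Pi\Gamma'\xi-\Pi\Gamma_0'\xi,$$

and $\|\Pi\Gamma'\|\le\|\Gamma_0'\|$ by interlacing. Since $k_r=0$,

$$Q(\omega_K)\le\mathbb E\|\Pi\xi\|^2\le\frac{4\,\mathbb E\|\Gamma_0'\|^2\ \mathbb E\|\xi\|^{-2}}{(1+\omega_K)^2}=O(K/\omega_K^2).$$

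The limit is again zero.

*Case $0<\omega<\infty$.* The continuous part of $\mu$ has a continuous quantile function, and $\lambda_2'\le\|\Gamma_0'\|$. Section III-B therefore gives $\lambda_j'/K'\le x_{j+r-1}+o_P(1)$, uniformly over $2\le j\le N-r+1$. The remaining indices do not contribute to $Q$, because $k_r=0$ and $\xi$ is orthogonal to the kernel of $\Gamma'$.

Let $\tilde\varphi\ge0$ be bounded, continuous, and equal to $\varphi^2$ on $[0,x_+]$. Since $\varphi$ decreases and $k_j\le\varphi(x_j)$,

$$\frac1{K'}\sum_jk_{j+r-1}^2|v_j'^H\xi|^2\le\int\tilde\varphi\,d\nu_\omega+o_P(1).$$

The left side is at most $\|\xi\|^2/K'$, so it is uniformly integrable. Take expectations and then the infimum over $\tilde\varphi$. By (11), the upper limit of $\omega_Kb(\omega_K)Q(\omega_K)/K'$ is at most $J(\omega)$. Proposition 6 now proves (34).

Insert (33) and (34) in (17). Since $\varphi^2(1+U_{\omega_*})=\varphi$, we obtain

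$$\liminf\ \inf_{R\in\mathcal R(r,\delta)}\mathbb E\rho(w_k,R)\ge(1-\gamma)\frac{(\int\varphi\,d\mu)^2}{\int\varphi^2(1+U_{\omega_*})\,d\mu}=(1-\gamma)\int\varphi\,d\mu=\rho^\star.\tag{35}$$

*Unknown $r$ and $\delta$.* Enumerate the rational points $(\gamma_i,\delta_i)$ of $(0,\min(1,c))\times[0,1)$. Set aside $\lceil\sqrt K\rceil$ secondary data. From the others, compute the filters (5), (19) for $i\le K$, with rank $\lceil\gamma_iK\rceil$ and distance parameter $\delta_i$. Replace by $a$ any filter that is undefined or zero, and normalize each so that $w^Ha=1$. Select the one with the smallest output power on the data set aside.

Each measured power is $w^HRw$ times an average of $\lceil\sqrt K\rceil$ independent unit exponentials. By Chernoff's bound and a union bound, all these averages lie in $1\pm K^{-1/8}$ with probability $1-o(1)$, uniformly in $R$. The selected filter therefore has mean SINR loss at least that of each candidate, minus $o(1)$.

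For fixed $\gamma_i>\gamma$ and $\delta_i\le\delta$, the class of candidate $i$ eventually contains $\mathcal R(r,\delta)$. Apply (35) to this candidate and let $(\gamma_i,\delta_i)\to(\gamma,\delta)$. By continuity of $\Lambda$, the selected filter also satisfies (35).

### G. Converse for rank one

Let $0<\delta<1$, $\theta=(1-\delta)/\delta$ and $\omega>0$. For a unit vector $u\in\mathbb C^{n'}$, put

$$g=(\sqrt\theta,u)\in\mathbb C^{n'+1},\qquad R_u=I+\omega gg^H.$$

The steering vector is the first basis vector $a'$, and its squared distance to $\mathbb Cg$ is $\delta$. Draw $u$ uniformly on the sphere. Let $V_1(\omega,\delta)$ be the supremum of $\mathbb E\rho(w,R_u)$ over all filters using $K'$ secondary data, where the expectation includes $u$.

**Proposition 7.** *Under (As1)–(As2), $\limsup V_1(\omega,\delta)\le1-\ell(\omega)$.*

Bayes risks in spiked models are usually obtained from mutual information formulas [26]. Here a direct comparison with a Gaussian law is sufficient, as in the spherical model [27].

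*Proof:* Take $q$ from (31), and use the notation (3) for the $K'$ data. Put

$$z=\tau(q)>\tau(\omega),\qquad T=1+\omega(1+\theta),\qquad\hat\Sigma=ZZ^H/K'.$$

With probability tending to one, $zI-\hat\Sigma$ is bounded below by a fixed positive multiple of $I$. We work on this event.

*Step 1: the posterior law.* One has $R_u^{-1}=I-\omega gg^H/T$, and $\det R_u$ does not depend on $u$. The posterior density of $u$ is thus proportional to $\exp(\frac\omega T\|\sqrt\theta\,y+Z^Hu\|^2)$. On the unit sphere, this is proportional to the density of the Gaussian law

$$\mathcal N=\mathcal{CN}\Big(u_0,\ \frac T{\omega K'}(zI-\hat\Sigma)^{-1}\Big),\qquad u_0=\frac{\sqrt\theta}{K'}(zI-\hat\Sigma)^{-1}Zy.$$

*Step 2: $\mathcal N$ concentrates near the sphere.* Put $\alpha=(\omega-q)/(\omega+\kappa)$. Eq. (31) gives

$$T=\frac{\omega(1+q)(\kappa+q)}{q(\kappa+\omega)},\qquad\text{hence}\qquad\omega(1-\alpha)=\frac{Tq}{1+q}.\tag{36}$$

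By (9), $\frac1{K'}\operatorname{tr}(zI-\hat\Sigma)^{-1}\to(\kappa+q)/z=q/(1+q)$. The covariance of $\mathcal N$ therefore has trace $1-\alpha+o_P(1)$ and norm $O(1/K)$.

To evaluate $u_0$, condition on the true $u$ and use (22). Here $P_0=1+\theta\omega/(1+\omega)$ and

$$y=\sqrt{P_0}\,\xi_0+\omega\sqrt{\theta/(1+\omega)}\,\xi_1,$$

with $\xi_0$ independent of $Z$. The spectral measure of $y/\sqrt{K'}$ for $\Gamma/K'$ thus converges to $\nu=P_0\mu+\frac{\theta\omega^2}{1+\omega}\nu_\omega$. It follows that $\|u_0\|^2\to\theta\int x(z-x)^{-2}d\nu$ in probability.

For $s$ near $q$, Eqs. (9) and (10) give

$$\Psi(s):=\int\frac{\tau(s)}{\tau(s)-x}d\nu=(1+s)\Big(1+\frac{\theta\omega\kappa}{\kappa-\omega s}\Big).$$

By (31),

$$\Psi'(q)=1+\frac{\theta\omega\kappa(\kappa+\omega)}{(\kappa-\omega q)^2}=\frac{\omega(\kappa-q^2)}{q(\kappa-\omega q)}.$$

Since $\tau'(q)=1-\kappa/q^2$, we obtain

$$\|u_0\|^2\to-\theta\,\frac{\Psi'(q)}{\tau'(q)}=\frac{\theta\omega q}{\kappa-\omega q}=\alpha.$$

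Under $\mathcal N$, the squared norm therefore has mean $1+o_P(1)$ and vanishing variance. There is a deterministic sequence $\epsilon_K\to0$ such that, with probability tending to one, $\mathcal N$ gives mass at least $1/2$ to the shell $\mathcal S=\{v:|\|v\|-1|\le\epsilon_K\}$.

*Step 3: a bound on the overlap.* On $\mathcal S$, the logarithms of the density of $\mathcal N$ at $v$ and at $v/\|v\|$ differ by $O(K\epsilon_K)$. Integration in polar coordinates gives, for every measurable subset $F$ of the sphere,

$$\mathbb P(u\in F\mid X)\le2e^{O(K\epsilon_K)}\,\mathcal N\{v\in\mathcal S:\ v/\|v\|\in F\}.$$

Let $\hat u$ be any unit vector computed from the data. Take $F=\{u:|\hat u^Hu|>\sqrt\alpha+\epsilon\}$ with $\epsilon>0$ fixed. With probability tending to one, the event on the right implies $|\hat u^H(v-u_0)|>\epsilon/2$. Its $\mathcal N$-probability is then at most $e^{-c_1\epsilon^2K}$ for a constant $c_1>0$. Therefore $|\hat u^Hu|^2\le\alpha+o_P(1)$, uniformly over the choice of $\hat u$.

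*Step 4: the SINR loss.* A filter with $w^Ha'=0$ has $\rho=0$. Any other filter is proportional to $(1,-s\hat u)$ with $s\in\mathbb C$ and $\|\hat u\|=1$. Minimizing over $s$ gives

$$w^HR_uw=1+|s|^2+\omega|\sqrt\theta-s\,u^H\hat u|^2\ge1+\frac{\theta\omega}{1+\omega|u^H\hat u|^2}.$$

Using $\rho=P_0/(w^HR_uw)$, then (36) and (32), we find

$$1-\rho\ge\frac{\theta\omega^2(1-\alpha)}{(1+\omega)\big(T-\omega(1-\alpha)\big)}-o_P(1)=\frac{\theta\omega q}{1+\omega}-o_P(1)=\ell(\omega)-o_P(1).$$

Since $\rho$ is bounded, the proposition follows. ∎

### H. Converse for any rank

**Proposition 8.** *For $1\le r<N$, $\omega>0$ and $0\le\delta<\delta'<1$,*

$$V_{m,K}(r,\delta)\le\Big(1-\frac{r-1}{K+1}\Big)V_1(\omega,\delta').\tag{37}$$

*Proof:* The case $r=1$ is immediate, so let $d=r-1\ge1$. The dimensions are fixed throughout this proof. Take $a=(a',0)\in\mathbb C^{n'+1}\oplus\mathbb C^d$, and build $R_u$ with the parameters $(\omega,\delta')$. Consider the data

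$$X=\begin{bmatrix}B\\ \sqrt\Omega\,I_d\end{bmatrix}\Phi+\begin{bmatrix}X'\\ X''\end{bmatrix}.$$

The columns of $\Phi$ and $X''$ are standard in $\mathbb C^d$. Given $u$, those of $X'$ have law $\mathcal{CN}(0,R_u)$. The matrix $B$ is drawn with independent $\mathcal{CN}(0,\upsilon)$ entries. The objects $B$, $\Phi$, $X''$ and $(u,X')$ are independent. Given $(u,B)$, the covariance $R$ is the identity plus a positive semidefinite matrix of rank $r$.

*Step 1: $\Omega\to\infty$.* For fixed $(u,B)$, the LR subspace converges to $\mathbb Cg\oplus\mathbb C^d$. Its squared distance to $a$ tends to $\delta'>\delta$. Hence $R\in\mathcal R(r,\delta)$ with probability tending to one.

For a filter $w=(w',w'')$, put $e=\sqrt\Omega\,w''$. Then

$$w^HRw=w'^HR_uw'+\|e+B^Hw'\|^2+\|e\|^2/\Omega.$$

Testing with $w'=R_u^{-1}a'$ and $e=-B^Hw'$ shows that $\liminf a^HR^{-1}a\ge a'^HR_u^{-1}a'$. Since $\rho\le1$, dominated convergence gives

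$$V_{m,K}(r,\delta)\le\sup_{w',e}\ \mathbb E\left[\frac{\rho(w',R_u)}{1+\|e+B^Hw'\|^2/(w'^HR_uw')}\right],\tag{38}$$

where the ratio is zero if $w'=0$. In this supremum, we allow $w'$ and $e$ to be any functions of $(\Phi,B\Phi+X')$. Revealing $\Phi$ can only help the filter. The last $d$ rows of $X$ then contribute only the independent matrix $X''$, which cannot increase the supremum.

*Step 2: $\upsilon\to\infty$.* Given $\Phi$, apply a unitary transformation to the columns so that $\Phi=[\Phi_1\ \ 0]$, with $\Phi_1=(\Phi\Phi^H)^{1/2}$. This preserves the law of $X'=[X_1'\ \ X_2']$. The observations are now $\Phi$, the matrix $Y=B\Phi_1+X_1'$, and the $K'$ columns of $X_2'$. Moreover,

$$e+B^Hw'=\big(e+\Phi_1^{-1}Y^Hw'\big)-\Phi_1^{-1}X_1'^Hw'.\tag{39}$$

The ratio in (38) is thus a function of $(\Phi,u,X',Y)$ with values in $[0,1]$.

Given $(\Phi,u,X')$, the law of $Y$ is a fixed translate of the law of $B\Phi_1$. The total variation distance between these two laws tends to zero as $\upsilon\to\infty$. Up to an error that vanishes uniformly over the filters, we may therefore take $Y$ independent of $(u,X')$ given $\Phi$, while keeping the right side of (39).

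Condition on $(\Phi,Y,u,X_2')$. The vector $\zeta=X_1'^Hw'/\sqrt{w'^HR_uw'}$ is then standard in $\mathbb C^d$, and the first term on the right of (39) is fixed. By Anderson's inequality [28], the conditional expectation of the ratio is largest when this term is zero. It is therefore at most

$$\rho(w',R_u)\ \mathbb E\big[(1+\zeta^H(\Phi\Phi^H)^{-1}\zeta)^{-1}\,\big|\,\Phi\big].$$

Given $(\Phi,Y)$, the vector $w'$ is a filter based on $X_2'$ alone. The conditional mean of $\rho(w',R_u)$ is thus at most $V_1(\omega,\delta')$. Finally,

$$\mathbb E\frac1{1+\zeta^H(\Phi\Phi^H)^{-1}\zeta}=1-\mathbb E\,\zeta^H(\Phi\Phi^H+\zeta\zeta^H)^{-1}\zeta=1-\frac d{K+1},$$

because $\zeta$ and the $K$ original columns of $\Phi$ are exchangeable. ∎

*End of the proof of Theorems 1 and 2:* Propositions 7 and 8, with the best $\omega$, give

$$\limsup V_{m,K}(r,\delta)\le(1-\gamma)\big(1-\Lambda(\kappa,\delta')\big)$$

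for every $\delta'\in(\delta,1)$. Letting $\delta'$ decrease to $\delta$ gives $\limsup V_{m,K}(r,\delta)\le\rho^\star$. Both filters of Subsection F satisfy the reverse bound (35). This proves both theorems. ∎
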